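# The Price of Consistent Data Association for Euclidean Descriptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that match their features pair by pair can obtain associations that contradict one another around cycles. We determine how much matching cost must be given up, in the worst case, to remove these contradictions. Each sensor holds $m$ descriptors in Euclidean space, and matching two descriptors costs their distance. On every weighted sensor graph and in every dimension, some consistent association costs $O(\log^{3/2}m)$ times the sum of the pairwise optima. A protocol with shared randomness, polynomial expected running time and no messages attains this bound in expectation. In dimension at least $40\ln m$ the bound is tight, even for centralized algorithms. For the $\ell_p$ norm with fixed $1<p\le2$, the same statements hold with exponent $1+1/p$.

## I. INTRODUCTION

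Data association asks a network of sensors to decide which of their features belong to the same target. Two sensors can do this by computing a minimum-cost matching of their descriptors. In a network, however, these matchings need not compose to the identity around a cycle.

Leonardos, Zhou and Daniilidis [1] gave two decentralized methods that replace pairwise matchings by consistent labels. Their analysis establishes convergence, but does not bound the quality of the labels when the input is inconsistent. This raises two questions. How much worse than the pairwise matchings must a consistent association be? How much communication is needed to find one that good? We answer both for high-dimensional Euclidean descriptors, measuring quality by descriptor distance.

Let $\kappa_p(m,d)$ be the supremum, over all weighted networks whose sensors hold $m$ points of $\ell_p^d$, of the best consistent cost divided by the sum of the pairwise optima.

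**Theorem I.1.** *Fix $1<p\le2$. There are constants $c,C>0$ such that, for all $m\ge2$ and $d\ge40\ln m$,*

$$c(\ln m)^{1+1/p}\le\kappa_p(m,d)\le C(\ln m)^{1+1/p}.$$

*The upper bound holds for every $d$.*

The paper makes four contributions.

1. We attain the upper bound in expectation with a protocol in which each sensor reads only its own descriptors and shared random variables. The bound does not depend on the network, the dimension or the numerical precision.
2. We construct an unweighted network on which no consistent association does asymptotically better.
3. We show that, for $d\ge40\ln m$, no protocol using at most $n/2-1$ rounds has an asymptotically better approximation ratio, even on a path of $n$ sensors.
4. We extend the guarantee to different numbers of targets, under a truncated cost, and to observations that change over time. Both settings were left for future work in [1].

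Section II discusses earlier work, and Sections III and IV give the tools and the model. Section V presents the protocol and Section VI the lower bounds. The longer proofs are in the Appendix.

## II. RELATED WORK

Consistent associations have been computed by spectral and convex relaxations [2], [3] and by distributed methods [1], [4], [5]. Their sharpest guarantees concern recovery of planted permutations under random noise, as in [6], [7]. Our observations are arbitrary.

For metric costs, Bandelt, Crama and Spieksma [8] obtained a factor of 2 on the unweighted complete graph. On a general graph, propagating matchings along a random tree approximation [9] gives $O(\log n)$, which grows with the network.

Li and Anantharam [10] studied couplings of many distributions that are nearly optimal for every pair. They obtained a ratio $O(\sqrt d\log s)$ on the grid $\{0,\dots,s\}^d$, and showed that no finite ratio is possible for all distributions on the plane. Such a coupling selects one feature per sensor, whereas a labeling needs $m$ disjoint selections. Embeddings, sketches and hash functions for the earth mover's distance [11]–[13] approximate matching costs but do not produce consistent labels.

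For the discrete metric, our problem is the worker–task assignment problem. Berger et al. [14] showed that serial choice with random preferences has expected switching cost $O(\log m)$. Kuszmaul [15] proved a nearly matching lower bound. We use the serial choice rule of [14] and its coupling argument. Our main addition is an order of choice that makes most of the resulting reassignments geometrically short.

Our partitions follow the constructions of locality-sensitive hashing [16], [17], with the Gaussian mixture representation of stable laws [18]. Telescoping logarithms of cluster sizes is a technique used in [9], [12]. Khot and Naor [19] used Fourier analysis on the cube to prove lower bounds for transportation metrics.

## III. PRELIMINARIES, NOTATION AND DEFINITIONS

### A. Conventions

Throughout, $m\ge2$ and $h=2+\lceil\ln m\rceil$. The symbol $\lesssim$ hides constants depending only on $p$, or on the constants $\beta,c_1$ below. Multisets are counted with multiplicity, and $A+x$ is $A$ with a copy of $x$ added.

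For a function $g$ and a finite multiset $S$, we write $g(S)$ for the sum and $\bar g(S)$ for the average, with $\bar g(\emptyset)=0$. The cell of a partition $\mathcal P$ containing $x$ is $\mathcal P(x)$.

### B. Random Partitions

**Definition III.1.** Let $(X,\rho)$ be a finite metric space. Let $\mathcal P_1,\mathcal P_2,\dots$ be independent random partitions of $X$, consisting of singletons from some fixed index $J\ge1$ on. They are *$\theta$-admissible*, with $\theta,\beta\ge1$ and $c_1>0$, if the following hold for all distinct $x,y$.

**(P1)** With $u=2^j\rho(x,y)$, the probability that $y\in\mathcal P_j(x)$ is at most $e^{-c_1\min(u,\theta)}$. If $u>\theta$, it is also at most $m^{-3}u^{-2}$.

**(P2)** There are random sets $K_1\supseteq K_2\supseteq\cdots$, all containing $x$, such that for all $t\ge1$ and $F\ge0$,

$$\mathbb E\big[F(\mathcal P_t(x))\,\mathbf 1_{y\notin\mathcal P_t(x)}\big]\le\beta2^t\rho(x,y)\,\mathbb EF(K_t).$$

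Taking $F=1$ in (P2) gives the usual separation bound. The nesting will let us compare separation events at different scales.

**Lemma III.2.** *Let $1<p\le2$, let $X\subset\ell_p^d$ be finite, and let $2^{-J}$ be at most its smallest nonzero distance. Then $X$ has $\theta$-admissible partitions with $\theta\lesssim h^{1/p}$ and with $\beta,c_1$ depending only on $p$. The cell of a point in any one partition can be identified in expected $\mathrm{poly}(m,d)$ operations.*

The proof is in Appendix A. Running times count operations on real numbers, with access to a shared table of independent random variables.

### C. Influences

For $f:\{0,1\}^N\to\{0,1\}$, let $I_s(f)$ be the probability that flipping bit $s$ of a uniform input changes $f$. Put $I(f)=\sum_sI_s(f)$. We use the Kahn–Kalai–Linial inequality in the following form [20], [21]: for nonconstant $f$ and an absolute $c>0$,

$$I(f)\ge c\operatorname{Var}(f)\ln\frac1{\max_sI_s(f)}.\tag{1}$$

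## IV. PROBLEM FORMALIZATION

The sensor graph $(\mathcal V,\mathcal E)$ has $n$ vertices and edge weights $w_{ij}\ge0$. Sensor $i$ holds an *observation* $A_i$, a multiset of $m$ points of a metric space. These points are its features.

A *labeling* of $A$ is a list $a=(a(1),\dots,a(m))$ enumerating $A$. Define

$$\operatorname{cost}(a,a')=\sum_{k=1}^m\rho(a(k),a'(k)),\qquad W(A,A')=\min_{a,a'}\operatorname{cost}(a,a').$$

Thus $W$ is the value computed by the Hungarian algorithm. As in [1], a consistent association is given by one labeling per sensor, and it matches features with equal labels.

**Definition IV.1 (Price of consistency).** Put

$$\mathrm{OPT}=\min_{a_1,\dots,a_n}\sum_{ij\in\mathcal E}w_{ij}\operatorname{cost}(a_i,a_j),\qquad\mathrm{PW}=\sum_{ij\in\mathcal E}w_{ij}W(A_i,A_j).$$

Then $\kappa_p(m,d)$ is the supremum of $\mathrm{OPT}/\mathrm{PW}$ over all instances in $\ell_p^d$ with $\mathrm{PW}>0$.

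*Remark 1.* Suppose a random rule $A\mapsto a_A$ satisfies $\mathbb E\operatorname{cost}(a_A,a_{A'})\le K\,W(A,A')$ for all $A,A'$. If every sensor applies the same draw of the rule, the expected total cost is at most $K\cdot\mathrm{PW}\le K\cdot\mathrm{OPT}$. The rule therefore bounds the price and is also a $K$-approximation that sends no messages. The observations must be independent of the draw.

## V. LABELING WITHOUT COMMUNICATION

Let $X$ be the finite set of possible descriptors, such as all vectors of a given precision, scaled to have diameter at most 1. Fix $\theta$-admissible partitions of $X$.

The *nodes of level $j$* are the cells of the common refinement of $\mathcal P_1,\dots,\mathcal P_j$. They form a tree with root $X$ at level 0. Each node will order its features by merging the lists of its children.

When one feature enters a node, merging by serial choice displaces about $\log m$ others. Paying for these displacements at every scale leads to a bound of $\log^2m$. However, the feature that chooses $r$-th from last is displaced with probability only $O(1/r)$. We therefore reserve the last positions for features in small, heavily populated cells, called *hubs*. Only a sparse sample of each hub is used, so changes at fine scales rarely disturb coarse scales.

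### A. Algorithm

Set
$$b=\lceil2\log_2h\rceil,\qquad B=b+2,\qquad\varepsilon=c_0h^{-9},$$
where $c_0>0$ is a sufficiently small absolute constant. Let $m_v$ be the number of features in node $v$.

A node of level $J$ outputs $m_v$ copies of its only point. An empty node outputs the empty list. A nonempty node $v$ of level $j<J$ proceeds as follows.

1. **Slots.** Create a slot $(w,t)$ for each child $w$ and each $1\le t\le m_w$. Its *content* is entry $t$ of the list of $w$.
2. **Hubs.** For $1\le i\le b$, the *candidates* are the cells of $\mathcal P_{j+i+1}$ and the cells of $\mathcal P_{j+i+2}$. The *load* of a candidate $P$ is the number of features in $v\cap P$. The hub $H_i$ maximizes $e^{\xi_{v,i,P}}\cdot\mathrm{load}(P)$, where $\xi_{v,i,P}$ is uniform on $[0,1]$.
3. **Classes.** Each slot has $b$ coins, each showing heads with probability $\varepsilon$. Let $S_i$ consist of the slots whose content is in $H_i$ and whose $i$-th coin shows heads. Let $S_0$ contain all slots, and set $S_{b+1}=\emptyset$. The *class* of a slot is the largest $i$ for which it lies in $S_i$.
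4. **Choice.** Each slot has a uniform key in $[0,1]$ and a uniform preference order on $\{1,\dots,m\}$. Slots act in increasing order of class, and by increasing key within a class. Each takes its favorite free label in $\{1,\dots,m_v\}$ and puts its content at that position of the output list.

All these random variables are independent. They are indexed by nodes, slots and cells, and do not depend on the observation. The list at the root is $a_A$.

### B. Properties

**Theorem V.1.** *For $\theta$-admissible partitions of a finite metric space of diameter at most 1, and any two observations $A,A'$,*

$$\mathbb E\operatorname{cost}(a_A,a_{A'})\lesssim h(\theta+\ln^3h)\,W(A,A').$$

With Lemma III.2 and Remark 1, this proves the upper bound of Theorem I.1. At most $m(J+1)$ nodes are nonempty, so each sensor needs $\mathrm{poly}(m,d,J)$ operations in expectation.

To prove Theorem V.1, move the features one at a time along an optimal matching. By the triangle inequality, it suffices to treat

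$$A=A_0+x,\qquad A'=A_0+y,\qquad\delta=\rho(x,y)>0.$$

Let $\tau$ be the first index at which $\mathcal P_\tau$ separates $x$ and $y$. Put $\omega_j=\min(1,4^{j-\tau})$, and let $\mathcal P_k=\{X\}$ for $k\le0$. For $z\in\{x,y\}$ define:

- $C_j(z)$, the features of $A_0+z$ in the level-$j$ node of $z$;
- $C_{j,r}(z)$, the members of $C_j(z)$ that lie in $\mathcal P_k(z)$ for all $j<k\le j+r$ with $k\ne\tau$;
- $L_{j,r}(z)=\ln\big(|C_j(z)|/|C_{j,r}(z)|\big)$;
- $G_j(z)$, the average of the $|C_{j,B}(z)|$ largest distances from $z$ to members of $C_j(z)$;
- $G_j^\circ(z)$, the average distance from $z$ to members of $C_{j,B}(z)$.

Let $\Delta_j$ be the largest distance between points of $A_0+x+y$ that share a cell of some $\mathcal P_k$ with $k\ge j-1$ and $k\ne\tau$. Suppressing $z$, set

$$\Psi_j=b^2G_j+hG_j^\circ+\sum_{i=0}^{b-1}\Delta_{j+i}L_{j,i+3}+h\Delta_{j+b}L_{j,B}.$$

The first lemma bounds the cost for fixed partitions.

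**Lemma V.2.** *Conditionally on the partitions,*
$$\mathbb E\operatorname{cost}(a_A,a_{A'})\lesssim\delta+\sum_{z\in\{x,y\}}\sum_{j\ge0}\omega_j\Psi_j(z).$$

The second averages over the partitions.

**Lemma V.3.** *For each $z\in\{x,y\}$,*
$$\mathbb E\sum_{j\ge0}\omega_j\Psi_j(z)\lesssim\delta h(\theta+b^3).$$

They are proved in Appendices B and C, and together they give Theorem V.1.

Now let each sensor hold *at most* $m$ features, which receive distinct labels from $\{1,\dots,m\}$. Fix a cutoff $\lambda>0$. On an edge, a label costs $\min(\rho,\lambda)$ if both sensors use it, $\lambda/2$ if exactly one does, and zero otherwise. The pairwise optimum is then the first-order GOSPA distance used in multi-target tracking [22].

**Corollary V.4.** *For this cost and descriptors in $\ell_p^d$, $1<p\le2$, there is a protocol with shared randomness and no messages whose expected cost is $\lesssim(\ln m)^{1+1/p}\,\mathrm{PW}$.*

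*Proof.* Scale so that $\lambda=1$, and truncate distances at 1. Add a point $\bot$ at distance $1/2$ from all others, and pad each observation with copies of it. Use the partitions of Lemma III.2, with $\bot$ in a cell of its own.

Truncation preserves (P1), and it preserves (P2) for pairs at distance below $1/2$. For the other pairs, $\beta2^t\rho(x,y)\ge1$. Then (P2) holds with $K_t=X\cap(x+2^{-t}\mathcal Q(0))$, where $\mathcal Q$ is the convex partition of Appendix A. If $x=\bot$ or $t\ge J$, take $K_t=\{x\}$ instead. Apply Theorem V.1. ∎

*Remark 2 (Time-varying observations).* Observations made at different times can be treated as additional vertices. Keeping the same random variables therefore gives labels that are consistent across sensors and time, with the same guarantee for every pair.

## VI. LOWER BOUNDS

Let $d=\lceil40\ln m\rceil$. Consider the unweighted network with one sensor for each $m$-element subset of $\{0,1\}^d$. Two sensors are adjacent if their observations differ by flipping one bit of one feature. Every edge has $W=1$.

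**Theorem VI.1.** *For $1<p\le2$, every consistent association on this network has average edge cost $\gtrsim(\ln m)^{1+1/p}$.*

Fix labelings $a_A$, and extend them arbitrarily to multisets with repeated points. Draw $m$ independent uniform points and then resample $r$ of them. Let $D(r)$ be the expected number of labels whose point changes.

**Lemma VI.2.** *For $1\le r\le m$, we have $D(r)\ge\frac r{72}\lfloor\log_2(m/r)\rfloor$.*

This is proved in Appendix D. We convert it into a statement about single bit flips.

*Proof of Theorem VI.1.* Every edge costs at least 1, so we may assume that $m$ is large. Put $r=\lceil\sqrt m\rceil$ and fix the points $x_{r+1},\dots,x_m$. For each label $k$ and each value $q$ among these points, define

$$f_{k,q}(x_1,\dots,x_r)=\mathbf 1[a_A(k)=q].$$

This function of $rd$ bits is invariant under permutations of the $r$ points. Hence $\max_sI_s(f_{k,q})\le I(f_{k,q})/r$. It follows that
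$$I(f_{k,q})\gtrsim\operatorname{Var}(f_{k,q})\ln r.$$
Indeed, this follows from (1) if $I(f_{k,q})\le\sqrt r$, and it is trivial otherwise.

At most $r$ labels have a point outside the fixed values. Averaging over the fixed points therefore gives
$$\mathbb E\sum_{k,q}2\operatorname{Var}(f_{k,q})\ge D(r)-r\gtrsim r\ln m.$$

Flip one of the $rd$ bits uniformly at random. The expected number of functions $f_{k,q}$ that change is $\gtrsim r\ln^2m/(rd)\gtrsim\ln m$. At most two change for each label.

By Hoeffding's inequality, the $m$ points have pairwise Hamming distances at least $d/4$, except with probability $m^2e^{-d/8}\le m^{-3}$. The exceptional event contributes at most $2m^{-2}$ to the last expectation. Outside it, both observations are sets, and a label for which some $f_{k,q}$ changes moves by at least $(d/4-1)^{1/p}$.

Conditionally on both observations being sets, they form a uniform edge of the network. The average edge cost is thus $\gtrsim d^{1/p}\ln m$. ∎

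This completes the proof of Theorem I.1. The same obstruction limits protocols on a path, where $\mathrm{OPT}=\mathrm{PW}$.

**Corollary VI.3.** *Let $1<p\le2$ and $d\ge40\ln m$. On a path of $n\ge2$ sensors, every protocol using at most $n/2-1$ synchronous rounds has worst-case expected approximation ratio $\gtrsim(\ln m)^{1+1/p}$. This allows identifiers, shared randomness and unbounded messages.*

*Proof.* Give $A$ to the first $\lfloor n/2\rfloor$ sensors and $A'$ to the rest, so that $\mathrm{OPT}=W(A,A')$. For fixed random bits, the first sensor outputs a function of $A$ and the last outputs a function of $A'$.

If the ratio is finite, the instances with $A=A'$ force these functions to agree almost surely. Call the common function $a$. By the triangle inequality, the total cost is at least $\operatorname{cost}(a_A,a_{A'})$. Average over the edges $(A,A')$ of the network in Theorem VI.1. ∎

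## VII. CONCLUSIONS AND FUTURE WORK

For Euclidean descriptors of dimension at least $40\ln m$, the price of consistency is $\Theta(\log^{3/2}m)$, and it can be attained without messages. The guarantee concerns descriptor cost rather than recovery of a ground truth. Our parameters were chosen for the proof and are not practical values.

We have not determined the price when $d$ grows more slowly than $\log m$, or when $p>2$.

## VIII. APPENDIX

### A. Proof of Lemma III.2

We construct a random partition $\mathcal Q$ of $\mathbb R^d$ with convex cells and a translation-invariant law. It is the common refinement of the two independent partitions below. For $j<J$, let $\mathcal P_j$ be an independent copy of $2^{-j}\mathcal Q$, restricted to $X$.

**Voronoi cells.** Put $k=4h$, and take the Voronoi partition of a unit-intensity Poisson process in $\mathbb R^k$. Let $r_0$ be the radius of a ball of unit volume, so that $\sqrt k\lesssim r_0\le\sqrt k/2$. Let $w$ be the Poisson point nearest to 0, and put $r=\|w\|_2$. Then $V=(r/r_0)^k$ is exponential with mean 1.

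Let $\nu$ be a unit vector. Given $w$, the probability that 0 and $\eta\nu$ are separated is at most the volume of
$$\mathrm{Ball}(\eta\nu,\|w-\eta\nu\|_2)\setminus\mathrm{Ball}(0,r).$$
To first order in $\eta$, this volume is at most $\eta(kV/r)\,\mathbb E_\zeta|\langle\nu,\zeta-w/r\rangle|$, with $\zeta$ uniform on the sphere. The set lies between radii $r$ and $r+2\eta$, so dominated convergence applies. The separation probability divided by $\eta$ thus has upper limit at most
$$2\sqrt k\,\mathbb EV^{1-1/k}/r_0\lesssim1.$$
Subdividing a segment shows that 0 and any $z$ are separated with probability $\lesssim\|z\|_2$.

If 0 and $z$ share a cell, one of them has no Poisson point at distance less than $\|z\|_2/2$. Since $\mathbb E(2r)^{2h}\le k^h$, this has probability at most $2k^h\|z\|_2^{-2h}$.

Pull this partition back by
$$T=k^{-1/2}\,\mathsf G\,\operatorname{diag}(\sqrt{\Lambda_1},\dots,\sqrt{\Lambda_d}).$$
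Here $\mathsf G$ is a standard Gaussian $k\times d$ matrix, and the $\Lambda_i$ are independent with $\mathbb Ee^{-s\Lambda_i}=e^{-s^{p/2}}$. For $p=2$ they equal 1.

If $\|z\|_p=u$, then $\|Tz\|_2^2$ has the law of $u^2\Lambda_1\chi_k^2/k$, with independent factors. We have $\mathbb E\sqrt{\Lambda_1}<\infty$ because $p>1$. Moreover,

$$\mathbb E\Lambda_1^{-h}=\frac{\Gamma(1+2h/p)}{\Gamma(1+h)}\le(Ch^{2/p-1})^h,\qquad\mathbb E(k/\chi_k^2)^h\le2^h.$$

Points at distance $u$ are therefore separated with probability $\lesssim u$, and share a cell with probability at most $(C'h^{1/p}/u)^{2h}$. Take $\theta$ to be a large constant times $h^{1/p}$. The second bound of (P1) follows.

**Strips.** Put $k'=\lceil\theta\rceil$. Partition by the values of $k'$ independent functions
$$z\mapsto\lfloor U+\langle Z,z\rangle/k'\rfloor,$$
where $U$ is uniform on $[0,1]$ and $Z$ has independent standard symmetric $p$-stable coordinates.

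One function separates points at distance $u$ with probability $\mathbb E\min(1,u|Z_1|/k')$. This is at most $u\,\mathbb E|Z_1|/k'$. It is at least $c_1\min(u/k',1)$, where $c_1=\mathbb E\min(1,|Z_1|)$. The first bound of (P1) follows. Altogether, $\mathcal Q$ separates points at distance $u$ with probability at most $\beta u$, for some $\beta=\beta(p)\ge1$.

**Nesting.** Let $\delta=\|y-x\|_p$ and $\nu=(y-x)/\delta$. The cells of $\mathcal Q$ cut the line $\mathbb R\nu$ into intervals. Their endpoints form a simple stationary point process, whose intensity is at most $\beta$ by the separation bound. Mark each endpoint $s\nu$ by the closure of the preceding cell, translated by $-s\nu$.

Campbell's formula for stationary marked point processes [23] says that the intensity measure of the marked points is the intensity, times Lebesgue measure, times a fixed mark distribution. Let $K$ have this distribution. It is a closed convex set containing 0.

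If 0 and $u\nu$ are separated, the cell of 0 almost surely precedes an endpoint in $[0,u]$. Hence, for $F\ge0$,

$$\mathbb E\big[F(\overline{\mathcal Q(0)})\,\mathbf 1_{u\nu\notin\mathcal Q(0)}\big]\le\beta\int_0^u\mathbb EF(s\nu+K)\,ds.$$

Points of $X$ almost surely avoid cell boundaries. Setting $u=2^t\delta$ and rescaling gives (P2) for $t<J$, with

$$K_t=\{x\}\cup\big(X\cap(\xi+2^{-t}K)\big),$$

where $\xi$ is uniform on $[x,y]$ and independent of $K$. These sets decrease because $K$ is convex and contains 0. For $t\ge J$, take $K_t=\{x\}$ and use $2^t\delta\ge1$.

**Computation.** To find the nearest Poisson point, generate the process in unit cubes in order of distance. At most $((r+\sqrt k)/r_0)^k\le C^k(1+V)$ cubes meet a ball of radius $r$. The expected number inspected is $m^{O(1)}$. ∎

### B. Proof of Lemma V.2

Fix the partitions. Run 1 has input $A$ and run 2 has input $A'$. A node containing neither $x$ nor $y$ has the same list in both runs.

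Call a node of level $j<J$ *active* if it contains $x$ or $y$. Its *anchor* $z$ is $x$ if it contains $x$, and $y$ otherwise. At that node, $C_j,G_j,\Psi_j$ and the related quantities are evaluated at the anchor.

**Step 1: Decomposition.** If a node contains exactly one of $x,y$, its list is one entry shorter in one run. Append that point to the shorter list.

At an active node of level $j\ge\tau$, one slot is then real in one run and padded in the other. Call it *special*. The padded slot is regarded as acting first and taking the last label, which agrees with the padding of the output.

At the active node of level $\tau-1$, use only real slots. Each run has one slot that the other lacks. Identify these two and call the result special. Active nodes above this level have no special slot.

The two runs now have the same slots and labels at each active node $v$. Let $\alpha(s)$ be the content of slot $s$ in run 1, and put $g(s)=\rho(\alpha(s),z)$. If $s_k,s_k'$ take label $k$ in the two runs, define

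$$D_v=\sum_k\rho(\alpha(s_k),\alpha(s_k')).$$

By the triangle inequality, the cost between the two lists of $v$ is at most $D_v$ plus the corresponding costs of its children. At level $\tau-1$ we add $\delta$, passing through $x$ and $y$ for the special slot. Therefore

$$\operatorname{cost}(a_A,a_{A'})\le\delta+\sum_{v\text{ active}}D_v.\tag{2}$$

Labels are exchangeable in the choice step. So the run-1 content of a special slot is either the padded anchor or a uniform member of $C_{j+1}$. Its expected value of $g$ is at most $G_{j+1}$.

A nonspecial slot is *reclassified* if its membership in some $S_i$ differs between the runs. Let $\mathcal R_v$ be the set of these slots. Let $\mathcal X_v$ be $\mathcal R_v$ together with the special slot, if there is one. All other slots are *regular*. Let $\mathcal M_v$ consist of $\mathcal X_v$ and the regular slots whose label changes.

Below, $m_v,H_i,S_i$ refer to run 1 without padding. If $m_v=0$, only the special slot exists and the bounds (9) are immediate. We assume $m_v\ge1$ until then.

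**Step 2: Keys and preferences.** Condition on the lists of the children and on the hubs and coins at $v$. Put $\ell=|\mathcal X_v|$.

Regular slots act in the same relative order in both runs. Interleave the runs so that each regular slot acts simultaneously in both. Let $F,F'$ be the current sets of free labels.

Each of the $2\ell$ moves by slots in $\mathcal X_v$ increases $|F\triangle F'|$ by at most one. A regular move does not increase it. Indeed, if the slot's favorite label in $F\cup F'$ is common, both runs take it. Otherwise that label leaves the symmetric difference, and at most one label enters.

Thus $|F\triangle F'|\le2\ell$ throughout. A regular slot changes its label with conditional probability at most $2\ell/|F|$.

Consider a regular slot of class $i$ with the $r$-th largest key in $S_i$. When it acts, $|F|\ge\max(r,|S_{i+1}|+1)$. Since $r$ is uniform, every fixed $f\ge0$ satisfies

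$$\mathbb E\sum_{\substack{s\in\mathcal M_v\setminus\mathcal X_v\\ s\text{ of class }i}}f(s)\le2\ell\lambda_i\bar f(S_i),\qquad\lambda_i:=1+\ln\frac{m_v+1}{|S_{i+1}|+1}\le h.\tag{3}$$

Summing $2\ell/|F|$ over all regular slots, and then using (3) with $f=g$, gives

$$\mathbb E|\mathcal M_v|\lesssim h\ell,\qquad\mathbb Eg(\mathcal M_v)\lesssim g(\mathcal X_v)+h\ell\sum_{i=0}^b\bar g(S_i).\tag{4}$$

For $D_v$ we need a finer bound. Put $H_0=X$. Let $U_i$ be the real slots with content in $H_i$, let $d_i$ be the diameter of their contents, and put $g_i=\min(g,d_i)$.

If a label passes between regular slots $s,s'$ of the same class $i$, it costs at most $g_i(s)+g_i(s')$. In all other cases we use the bound $g(s)+g(s')$, together with
$$g(s)\le g_i(s)+\bar g(S_i)\qquad(s\in S_i).$$

For each $i$, the extra term $\bar g(S_i)$ arises only for labels taken by a regular class-$i$ slot in exactly one run. Such a label lies in $F\triangle F'$ just before the first such slot acts, or just after the last, or it is taken by a slot of $\mathcal X_v$. There are at most $6\ell$ such labels. By (3),

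$$\mathbb ED_v\lesssim g(\mathcal X_v)+\ell Q_v,\qquad Q_v:=\sum_{i=0}^b\big(\bar g(S_i)+\lambda_i\bar g_i(S_i)\big).\tag{5}$$

**Step 3: Quality of the hubs.** Now average over the hubs and coins. The real contents in run 1 form $C_j$, with at most one copy of the anchor missing.

For $i\ge1$, let $M_i$ be the largest candidate load. At least one of the two candidate partitions has index different from $\tau$. Hence
$$M_i\ge\max(1,|C_{j,i+2}|-1)\ge|C_{j,i+2}|/2.$$
The hub has load at least $M_i/e$. Also, any set $U$ of real slots satisfies

$$g(U)\le\max(|U|,|C_{j,B}|)\,G_j.\tag{6}$$

Consequently, for $0\le i\le b$,

$$|U_i|\ge|C_{j,i+2}|/6,\qquad\bar g(U_i)\le6G_j.\tag{7}$$

Given the hub and its own size, $S_i$ is a uniform subset of $U_i$. Thus $\mathbb E\bar g(S_i)\le6G_j$.

We claim that

$$\mathbb EQ_v\lesssim\Psi_j\qquad\text{if }j\ge\tau-1.\tag{8}$$

For these levels all candidate partitions have index greater than $\tau$, so $d_i\le\Delta_{j+i}$ for $i\ge1$. This also holds for $i=0$, because $v$ lies in a cell of each of $\mathcal P_{j-1}$ and $\mathcal P_j$.

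Let $i<b$. Given $H_{i+1}$, the expectation of $1/(|S_{i+1}|+1)$ is at most $1/(\varepsilon|U_{i+1}|)$. Jensen's inequality and (7) give $\mathbb E\lambda_i\lesssim b+L_{j,i+3}$. Since $\lambda_i$ is independent of $(H_i,S_i)$,

$$\mathbb E[\lambda_i\bar g_i(S_i)]\lesssim bG_j+\Delta_{j+i}L_{j,i+3}.$$

For $i=b$, we have
$$g_b(U_b)\le|C_{j,B}|\,G_j^\circ+(|C_j|-|C_{j,B}|)\Delta_{j+b}.$$
Together with (7) and $g_b\le\Delta_{j+b}$, this gives
$$\bar g_b(U_b)\lesssim G_j^\circ+\Delta_{j+b}\min(1,e^{L_{j,B}}-1)\lesssim G_j^\circ+\Delta_{j+b}L_{j,B}.$$
Since $\lambda_b\le h$, claim (8) follows.

**Step 4: Reclassification.** Put $\chi_j=\mathbf 1[j+B\ge\tau]$. For $i\ge1$, hub $i$ differs between the runs with probability $\lesssim\chi_j/M_i$.

To see this, note that no load changes if $\chi_j=0$. Otherwise at most four loads change, each by one. Change them successively. A change between $q$ and $q+1$ can alter the winner only if $e(q+1)\ge M_i-1$. It also requires that candidate's $\xi$ to lie in an interval of length $\ln(1+1/q)$ determined by the other candidates. This proves the bound for large $M_i$, and for bounded $M_i$ it is trivial.

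Let $T_v$ be the nonspecial slots whose contents in the two runs lie in different nodes of level $j+B$. Let $V_i$ be the nonspecial slots whose content lies in hub $i$ in exactly one run.

If the hub is unchanged, then $V_i\subseteq T_v$. Otherwise $V_i\setminus T_v$ has at most $2M_i$ slots, and their $g$-sum is at most $2M_iG_j$ by (6). Thus

$$\mathbb E|V_i|\lesssim|T_v|+\chi_j,\qquad\mathbb Eg(V_i)\lesssim g(T_v)+\chi_jG_j.$$

A reclassified slot belongs to some $V_i$ and has heads on coin $i$. Condition on the hubs and on this coin of a slot $s$ showing heads. For every $l$, the conditional expectation of $\bar g(S_l)$ is at most
$$g(s)+2\bar g(U_l)\le g(s)+12G_j.$$
Indeed, the conditioning matters only if $l=i$ and $s\in U_i$. In that case $S_i\setminus\{s\}$ is an exchangeable subset of $U_i\setminus\{s\}$.

Define
$$k_v=b\varepsilon(|T_v|+\chi_j),\qquad\gamma_v=b\varepsilon\,g(T_v)+k_vG_j.$$
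Summing over $i$ and $s\in V_i$ yields

$$\mathbb E|\mathcal R_v|\lesssim k_v,\qquad\mathbb Eg(\mathcal R_v)\lesssim\gamma_v,\qquad\mathbb E\big[|\mathcal R_v|\,\bar g(S_l)\big]\lesssim\gamma_v.$$

We have $\ell=\sigma_j+|\mathcal R_v|$, where $\sigma_j=\mathbf 1[j\ge\tau-1]$. Insert this in (4) and (5). Use (8) for $\sigma_jQ_v$, and use $Q_v\le2h\sum_l\bar g(S_l)$ for $|\mathcal R_v|Q_v$. Averaging also over the descendants gives

$$\begin{aligned}
\mathbb E|\mathcal M_v|&\lesssim h(\sigma_j+\mathbb Ek_v),\\
\mathbb Eg(\mathcal M_v)&\lesssim\sigma_j(G_{j+1}+hbG_j)+hb\,\mathbb E\gamma_v,\\
\mathbb ED_v&\lesssim\sigma_j(G_{j+1}+\Psi_j)+hb\,\mathbb E\gamma_v.
\end{aligned}\tag{9}$$

The constants in the first two lines do not depend on $c_0$.

**Step 5: Summation over levels.** Trace a slot of $T_v$ downward in run 1. It is a label of a child, that label was taken by a slot of the child, and so on. Within $B$ levels the trace must meet some $\mathcal M_w$. Otherwise both runs would lead to the same node of level $j+B$.

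Tracing preserves the run-1 content and keeps distinct slots distinct. The anchors of $v$ and $w$ can differ only if $j<\tau$. Summing over active proper descendants $w$ within $B$ levels,

$$|T_v|\le\sum_w|\mathcal M_w|,\qquad g(T_v)\le\sum_w\big(g(\mathcal M_w)+\delta\mathbf 1_{j<\tau}|\mathcal M_w|\big),\tag{10}$$

where $g(\mathcal M_w)$ uses the anchor of $w$.

Let $N_j$ be the sum of $\mathbb E|\mathcal M_v|$ over the at most two active nodes of level $j$. By (9) and (10),

$$N_j\lesssim h\sigma_j+hb\varepsilon\Big(\chi_j+\sum_{l=j+1}^{j+B}N_l\Big).$$

Here $\sigma_j\le4\omega_j$, while $\chi_j$ and each $\omega_l$ with $l\le j+B$ are at most $4^B\omega_j$. Our parameters satisfy $hbB4^B\varepsilon\lesssim c_0h^{-2}$. For small $c_0$, induction from $j=J$ toward the root therefore gives

$$N_j\lesssim h\omega_j,\qquad\mathbb Ek_v\lesssim h^{-2}\omega_j.$$

Put
$$Y=\sum_v\mathbb Eg(\mathcal M_v),\qquad Z=\delta+\sum_{z\in\{x,y\}}\sum_j\omega_jG_j(z).$$
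Since $\sum_{j<\tau}\omega_j\le1$, inequality (10) gives
$$\sum_v\mathbb E\gamma_v\lesssim bB\varepsilon Y+h^{-2}Z.$$

The second line of (9) now gives $Y\lesssim hbZ+hb^2B\varepsilon Y$. The last term can be absorbed, so $Y\lesssim hbZ$. It follows that $hb\sum_v\mathbb E\gamma_v\lesssim Z$. The third line of (9), together with (2), proves the lemma. ∎

### C. Proof of Lemma V.3

**Conditioning on separation.** For $t\ge1$, define $\Psi_j^t$ like $\Psi_j(z)$, with $t$ in place of $\tau$. It depends on $\mathcal P_t$ only through the cell $\mathcal P_t(z)$.

Take the sets $K_t$ from (P2) for $z$ and the other endpoint, independently of all partitions. Let $\widetilde\Psi_j^t$ be $\Psi_j^t$ with $\mathcal P_t(z)$ replaced by $K_t$. The event $\tau=t$ implies that $\mathcal P_t$ separates $x$ and $y$. Writing $j=t+o$, property (P2) gives

$$\mathbb E\sum_j\omega_j\Psi_j(z)\le\beta\delta\sum_{o\in\mathbb Z}2^{-|o|}\sum_{t\ge1:\,j\ge0}2^j\,\mathbb E\widetilde\Psi_j^t.\tag{11}$$

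Fix $o$. It suffices to bound the inner sum by a constant times $(|o|+1)h(\theta+b^3)$. From now on, all quantities refer to $\widetilde\Psi_j^t$.

**Telescoping.** Let $S$ consist of the features of $A_0+z$ that lie in $\mathcal P_k(z)$ for all $k\le\min(j,t)-2$, and also in $K_t$ if $t\le j$. Then $S\supseteq C_j$, and $S$ is independent of each $\mathcal P_k$ with $k\ge j-1$. Put
$$R_{t,r}=\ln(|S|/|C_{j,r}|)\ge L_{j,r}.$$

Let $f_0(l)$ count the features in $\bigcap_{k\le l}\mathcal P_k(z)$. Let $f(l)$ count those among them that also lie in $K_l$, with $K_l=X$ for $l\le0$. Both functions are nonincreasing and take values in $[1,m]$.

If $o<0$, then $|S|=f_0(j-2)$ and $|C_{j,r}|\ge f_0(j+r)$. If $o\ge0$, nesting gives $|S|\le f(t-2)$ and $|C_{j,r}|\ge f(j+r)$. In either case the logarithms telescope:

$$\sum_tR_{t,r}\le(|o|+r+2)\ln m.\tag{12}$$

**Diameters.** Let $E_k$ be the sum of $\rho(q,q')$ over pairs in $A_0+x+y$ that share a cell of $\mathcal P_k$ and satisfy $\rho(q,q')>\theta2^{-k}$. It vanishes for $k\le0$. Put $\widehat E_j=\sum_{k\ge j-1}E_k$.

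There are at most $m^2$ pairs, so (P1) gives $\sum_k2^k\mathbb EE_k\le2/m$. Hence

$$\Delta_{j+i}\le2\theta\,2^{-j-i}+\widehat E_j,\qquad\sum_j2^j\,\mathbb E\widehat E_j\le8/m.\tag{13}$$

**Average distances.** Let $g=\rho(\cdot,z)$, and fix $k\ge\max(1,j-1)$. Let $S'$ be any nonempty, possibly random, submultiset of $S\cap\mathcal P_k(z)$. With $\phi=c_1\min(2^kg,\theta)$, Jensen's inequality gives

$$\bar\phi(S')\le\ln\frac{|S|}{|S'|}+\ln\Big(\frac1{|S|}\sum_{q\in S\cap\mathcal P_k(z)}e^{\phi(q)}\Big).$$

Given $S$, the argument of the last logarithm has expectation at most 1, by (P1). That logarithm therefore has nonpositive expectation. On $S'$ we have $g\le2^{-k}\phi/c_1+E_k$, so

$$\mathbb E\bar g(S')\lesssim2^{-k}\,\mathbb E\ln\frac{|S|}{|S'|}+\mathbb EE_k.$$

For $j\ge2$, apply this with $k\in\{j-1,j\}\setminus\{t\}$ to the $|C_{j,B}|$ farthest members of $C_j$. For all $j$, apply it with $k\in\{j+B-1,j+B\}\setminus\{t\}$ to $C_{j,B}$. Using $G_j\le1$ for $j\le1$, we obtain

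$$\begin{aligned}
\mathbb EG_j&\lesssim2^{-j}\,\mathbb ER_{t,B}+\mathbb E\widehat E_j+\mathbf 1_{j\le1},\\
\mathbb EG_j^\circ&\lesssim2^{-j-B}\,\mathbb ER_{t,B}+\mathbb E\widehat E_j.
\end{aligned}\tag{14}$$

**Conclusion.** Every $L_{j,r}$ is at most $h$. By (13) and (14),

$$2^j\mathbb E\widetilde\Psi_j^t\lesssim(b^2+h2^{-b}\theta)\,\mathbb ER_{t,B}+\theta\sum_{i<b}2^{-i}\,\mathbb ER_{t,i+3}+h^22^j\,\mathbb E\widehat E_j+b^2\mathbf 1_{j\le1}.$$

Sum over $t$ using (12) and (13). Since $hB2^{-b}\lesssim1$ and $h^2/m\lesssim1$, the sum is $\lesssim(|o|+1)h(b^3+\theta)$. Substituting in (11) proves the lemma. ∎

### D. Proof of Lemma VI.2

Suppose $2r\le m$. Draw $m-2r$ common points and four blocks of $r$ points, all independent and uniform. For each two-element set $I\subset\{1,2,3,4\}$, let $A_I$ consist of the common points and the blocks indexed by $I$.

These six sets are the vertices of an octahedron. Adjacent vertices differ by resampling $r$ points, and opposite vertices differ by resampling $2r$.

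For a label $k$, put $f(I)=a_{A_I}(k)$. Its *defect* is the average of

$$\mathbf 1[f(I)\ne f(I')]+\mathbf 1[f(I')\ne f(I^c)]-\mathbf 1[f(I)\ne f(I^c)]$$

over the twelve two-edge paths $I,I',I^c$ joining opposite vertices. Each term is a nonnegative integer. The expected sum of the defects is $2D(r)-D(2r)$.

Consider a label of defect zero. If $f$ agrees on some opposite pair, it is constant. Otherwise it takes exactly two values, each on a triple containing one vertex from every opposite pair. There are eight such triples: the four *stars* $\{I:i\in I\}$ and their complements.

Assume that all drawn points are distinct, which has probability at least $1/2$. For each nonconstant label of defect zero, give charge $+1$ to its value on the star and $-1$ to its value on the complement. The total charge is zero.

Let $N$ labels have positive defect. Call a point *spoiled* if it ever carries one of them. At most $6N$ points are spoiled.

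A point carries exactly one label in each observation containing it. A block point is present precisely on a star. Its charge is therefore $+1$ if it is unspoiled, and at least 0 otherwise.

An unspoiled common point carries either one constant label or two labels on complementary triples. Its charge is 0. A spoiled common point has charge at least $-1$, because two disjoint triples are complementary.

There are $4r$ block points, so $0\ge4r-6N$. Each positive defect is at least $1/12$. Hence

$$2D(r)-D(2r)\ge\frac12\cdot\frac{2r}3\cdot\frac1{12}=\frac r{36}.$$

Equivalently, $D(r)/r\ge D(2r)/(2r)+1/72$. Iterating proves the lemma. ∎
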